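# A Depth Hierarchy for Convolutional Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the kernel regime, deep and shallow fully-connected ReLU networks define essentially the same function space. We show that convolutional kernels with pooling behave differently: each additional layer can save a superpolynomial number of samples. For every $L$, we give an explicit polynomial of Gaussian signals with $N$ pixels and polylogarithmically many channels. Kernel ridge regression learns it from $N^{O(L)}$ samples, using the standard ReLU conjugate or tangent kernel with $L+1$ layers and average pooling. With $L$ layers it needs $N^{(\log N)^c}$ samples. The lower bound holds for all patch shapes, strides and ridge parameters, and for all patch kernels and pooling filters satisfying mild regularity conditions. We also show that intermediate pooling is needed for this gain, and that any target learnable in polynomially many samples at fixed depth lies near one space of quasi-polynomial dimension.

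## 1 Introduction

Convolutional kernels are among the most accurate kernel methods on images (Mairal, 2016; Arora et al., 2019; Shankar et al., 2020). They also describe infinitely wide convolutional networks, and so isolate what an architecture contributes when no features are learned. For fully-connected ReLU networks, depth contributes almost nothing: the reproducing kernel Hilbert space (RKHS) is essentially the same at every depth (Bietti & Bach, 2021; Chen & Xu, 2021).

Bietti (2022) argued that convolution and pooling change this picture. That work describes the RKHS of two- and three-layer kernels as spaces of interactions between patches, with each pooling layer regularizing a different spatial scale. Its generalization results are upper bounds for particular architectures. They leave open whether a shallower kernel with better patches, filters or non-linearities could do equally well. Misiakiewicz & Mei (2022) suggest that depth may in fact matter less for kernels than for trained networks.

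We answer this question at every depth. Our contributions are the following.

- We prove a superpolynomial separation in sample complexity between $L+1$ and $L$ layers, for every $L\ge1$ (Theorem 4). The deeper model is the usual ReLU kernel with average pooling. The lower bound concerns a single explicit target, covers interpolation, and allows the shallower architecture to be chosen after seeing the data.
- We analyze kernels with overlapping patches and intermediate pooling without diagonalizing them. We approximate their sections by sum-product polynomials *of the same depth*, despite the singularity of the ReLU kernel (Proposition 2).
- We show that the gain disappears without intermediate pooling (Proposition 5), and that its quasi-polynomial form is the best possible in terms of dimension (Proposition 6).

**Related work.** Mei et al. (2021), Favero et al. (2021) and Misiakiewicz & Mei (2022) quantify the benefits of locality and pooling, focusing on one layer. The closest results on depth are those of Xiao (2022) and Cagnetta et al. (2023); see also Geifman et al. (2022). They compute spectra of deep convolutional kernels, and Xiao obtains sharp polynomial sample-size exponents that can favor deeper architectures. These analyses have no intermediate pooling, which makes products of spherical harmonics available as an eigenbasis. Bietti (2022, Appendix F) explains why pooling obstructs this approach. To our knowledge, no lower bound against a general class of $L$-layer kernels with pooling has been used to separate adjacent depths.

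Depth separations for finite networks usually concern the number of neurons (Eldan & Shamir, 2016; Safran, 2026). They do not give a kernel that learns the separating function. Ren et al. (2026) separate constant from logarithmic depth. They use concentration to approximate networks with analytic activations and bounded spectral norms by polynomials of polylogarithmic degree, and Daniely et al. (2023) approximate random networks by polynomials. Proposition 2 follows this general strategy, but degree alone cannot separate adjacent depths here. Nested formulas as hard functions go back to Sipser (1983). Our use of mixed derivatives is inspired by Nisan & Wigderson (1997) and Limaye et al. (2021).

## 2 Deep Convolutional Kernels

We use the construction of Mairal (2016) and Bietti (2022). A signal $x$ has pixels $x[u]\in\mathbb R^d$ indexed by $\Omega_0=\mathbb Z/N\mathbb Z$, and $x_i\in\mathbb R^N$ denotes its $i$-th channel. We write $|\cdot|$ for Euclidean and Hilbert norms. Layer $\ell$ consists of three operations.

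**Patch extraction.** For an arbitrary non-empty $S_\ell\subset\Omega_{\ell-1}$, let $P_\ell z[u]=|S_\ell|^{-1/2}(z[u+v])_{v\in S_\ell}$.

**Kernel mapping.** Let $\kappa_\ell(t)=\sum_{j\ge0}\beta_{\ell,j}t^j$, with $\beta_{\ell,j}\ge0$ and $\kappa_\ell(1)=1$. At each position we apply
$$\varphi_\ell(z)=\big(\beta_{\ell,j}^{1/2}\,|z|^{1-j}z^{\otimes j}\big)_{j\ge0},\qquad \varphi_\ell(0)=0 .$$
Thus $\langle\varphi_\ell(z),\varphi_\ell(z')\rangle=|z||z'|\kappa_\ell(t)$, where $t$ is the cosine between $z$ and $z'$. Let $\dot\varphi_\ell$ be a feature map for $\kappa_\ell'(t)$, with $\dot\varphi_\ell(0)=0$.

**Pooling.** Given a non-zero filter $h_\ell\ge0$ and a stride $s_\ell$ dividing $|\Omega_{\ell-1}|$, let $A_\ell z[u]=\sum_vh_\ell[s_\ell u-v]z[v]$. The output lives on a cyclic domain $\Omega_\ell$ of size $|\Omega_{\ell-1}|/s_\ell$. Put $H_\ell=A_\ell\cdots A_1$ and $H_0=I$. The rows of $H_\ell$ are translates of each other. We scale the filters so that these rows have unit Euclidean norm. By homogeneity, this only multiplies the kernels below by a constant.

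**Conjugate and tangent kernels.** Starting from $z_0=\psi_0=x$, set
$$z_\ell=A_\ell\,\varphi_\ell(P_\ell z_{\ell-1}),\qquad \psi_\ell=A_\ell\big(\varphi_\ell(P_\ell z_{\ell-1}),\ \dot\varphi_\ell(P_\ell z_{\ell-1})\otimes P_\ell\psi_{\ell-1}\big).$$
The $L$-layer conjugate kernel is $K(x,x')=\sum_u\langle z_L(x)[u],z_L(x')[u]\rangle$. The tangent kernel uses $\psi_L$ instead (Bietti & Mairal, 2019b). All our statements apply to both. We denote the RKHS by $\mathcal H_K$ and its norm by $\|\cdot\|_K$.

**Regular kernels.** Fix $0<\gamma\le1/100$. We call $K$ *regular* if the following hold.

- **(R1)** At every layer, $\kappa_\ell'(0)\ge\gamma$ and $\kappa_\ell'(1)\le1/\gamma$.
- **(R2)** At every layer, either the power series satisfies $\kappa_\ell(2)\le1/\gamma$, or distinct rows of $H_{\ell-1}$ have inner product at most $1-\gamma$.
- **(R3)** At the first layer, $\sum_{j\ge J}\beta_{1,j}\ge(\gamma/J)^J$ for all $J\ge1$.

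Apart from $\gamma$, the whole architecture may depend on $N$. Condition (R3) is used only to control small ridge parameters.

For suitable $\gamma$, the exponential kernel $e^{\alpha(t-1)}$ is regular with arbitrary patches, strides and filters. The ReLU kernel
$$\kappa(t)=\tfrac1\pi\big(t(\pi-\arccos t)+\sqrt{1-t^2}\big)$$
has $\beta_0=1/\pi$, $\beta_1=1/2$ and $\kappa'(1)=1$. Expanding $\kappa''(t)=1/(\pi\sqrt{1-t^2})$ gives
$$\beta_J\ge1/(\pi J^3)\qquad\text{for even }J\ge2.\tag{1}$$
It is therefore regular whenever distinct pooled positions are not near-duplicates. This includes no pooling and any non-overlapping pooling, with arbitrary overlapping patches. The last pooling layer is never restricted.

**Conventions.** The input $x$ has independent standard Gaussian entries, and $\|\cdot\|_m$ is the corresponding $L^m$ norm. The depth $L$ and the constant $\gamma$ are fixed. Positive constants $c,C$ depend only on them, and $N$ is assumed large enough in terms of them.

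## 3 Approximation with $L+1$ and $L$ Layers

We first define the target, and then compare the RKHS norms needed to approximate it at the two depths. Proofs are in Appendix A.

### 3.1 Nested Interaction Models

Consider a tree of height $L+1$ in which each node of height $\ell\ge1$ has $k_\ell\ge2$ children. Let $q_\ell$ be the number of nodes of height $\ell$, and write $q=q_0$ and $r=q_L=k_{L+1}$. The leaves are the channels $1,\dots,q$, and we identify a node with its set of leaves. Take block sizes with $b_1\cdots b_L=N$ and $b_{L+1}=1$. Put $\sigma_\ell=b_1\cdots b_\ell$ and $\sigma_0=1$.

For a leaf $i$, let $g_i[u]=x_i[u]$. For a node $\nu$ of height $\ell\ge1$, let
$$g_\nu[u]=b_\ell^{-1/2}\sum_{t=0}^{b_\ell-1}\ \prod_{\nu'\text{ child of }\nu}g_{\nu'}[b_\ell u+t].$$
The target is $f^*=g_{\rm root}[0]$. It multiplies features at a common location, pools the result, and repeats at the next scale. It is a multilinear polynomial of degree $q$. By independence, each $g_\nu[u]$ has mean zero and variance one.

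We always assume
$$(\log N)^{20L}\le d,\qquad d^{\,q}\le N,\qquad b_{\ell-1}^{\,k_\ell}\ge N^{19}\quad(2\le\ell\le L).\tag{2}$$
In particular $r\le q\le\log N$. Our *standard parameters* are an even $r\ge100$, an integer $d\ge(q\log d)^{20L}$, and
$$q_\ell=r^{3^{L-\ell}}\ \ (0\le\ell\le L),\qquad N=d^{\,q},\qquad \sigma_\ell=N^{1/q_{\ell+1}}\ \ (1\le\ell\le L).\tag{3}$$
They satisfy (2), because $k_\ell=q_\ell^2$ and $b_{\ell-1}\ge\sigma_{\ell-1}^{1/2}$ give $b_{\ell-1}^{k_\ell}\ge N^{q_\ell/2}$ for $2\le\ell\le L$. They also satisfy $b_L^{\,r}\ge N^{r-1}$.

### 3.2 The Case of $L+1$ Layers

Let $K^*$ be the $(L+1)$-layer ReLU kernel with patches of size one and average pooling of size and stride $b_\ell$. It is regular.

**Proposition 1 (approximation with $L+1$ layers).** *With the standard parameters, there is $f\in\mathcal H_{K^*}$ such that $\|f-f^*\|_2\le C/\log N$ and $\|f\|_{K^*}^2\le N^{3L+6}$.*

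The difficulty is that ReLU features have a non-zero mean, which dominates after pooling over $\sigma$ pixels. Reading a product of $j$ features from the degree-$j$ part of $\varphi$ costs about $\sigma^{j-1}$ in squared norm, which cancels the benefit of pooling. We read it from the part of degree about $\sigma/d$ instead. By (1), the cost is then at most $\sigma^3d^{3j}$, where the power of $\sigma$ no longer grows with $j$.

### 3.3 The Case of $L$ Layers

Set $D=\lceil\log^3N\rceil$ and $W=N^9$. Let $\mathcal C_0$ be the linear space of polynomials $\sum_{i=1}^dp_i(x_i)$ of degree at most two. For $\ell\ge0$, define
$$\mathcal U_\ell=\{p\in W\mathcal C_\ell:\ \|p\|_{D^L}\le1\},\qquad \mathcal C_{\ell+1}=\operatorname{absconv}\{p_1\cdots p_D:\ p_i\in\mathcal U_\ell\}.$$
Here $\operatorname{absconv}$ denotes finite combinations $\sum c_iF_i$ with $\sum|c_i|\le1$. All these sets contain the constant $1$, and $\mathcal C_\ell\subset\mathcal C_{\ell+1}$ for $\ell\ge1$. Elements of $\mathcal C_\ell$ have degree at most $2D^\ell$ and use only $\ell$ rounds of multiplication.

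**Proposition 2 (structure of the RKHS).** *Let $(\log N)^{7L}\le d\le N$, and let $K$ be regular with at most $L$ layers. For all $f\in\mathcal H_K$ and all $e$ with $\|e\|_2=1$,*
$$\big(\mathbb E[ef]\big)^2\le\|f\|_K^2\Big(N^6\sup_{F\in\mathcal C_L}|\mathbb E[eF]|+N^{-2\log N}\Big).$$

The target uses $L+1$ rounds of multiplication, and it turns out to be almost orthogonal to $\mathcal C_L$.

**Proposition 3 (inapproximability with $L$ layers).** *Assume (2), and let $K$ be regular with at most $L$ layers. Every $f\in\mathcal H_K$ satisfies*
$$|\mathbb E[f^*f]|\le N^4\,b_L^{-r/4}\,\|f\|_K .$$
*With the standard parameters, the right side is at most $N^{-r/5}\|f\|_K$.*

This rules out any method that returns a function of moderate RKHS norm, whatever its loss or optimizer.

## 4 Generalization Properties

**Learning setting.** We observe $n$ independent pairs $(x^{(i)},y_i)$, with $\mathbb E[y\mid x]=f^*(x)$ and $\operatorname{Var}[y\mid x]\le1$. Noiseless labels are allowed. Kernel ridge regression returns
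$$\hat f_{K,\lambda}=\arg\min_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\big(y_i-f(x^{(i)})\big)^2+\lambda\|f\|_K^2,$$
where $\lambda=0$ means the minimum-norm solution. The excess risk is $\|\hat f_{K,\lambda}-f^*\|_2^2$. The zero predictor has excess risk $1$.

**Theorem 4 (depth hierarchy).** *Let $L\ge1$, and let $f^*$ have the standard parameters.*

*(a) If $n\ge N^{40L}$ and $\lambda=N^{-3L-7}$, then the $(L+1)$-layer ReLU kernel satisfies*
$$\mathbb E\,\|\hat f_{K^*,\lambda}-f^*\|_2^2\le C/\log^2N.$$

*(b) If $n\le N^{r/20}$, then with probability at least $1-3/N$, simultaneously for all regular kernels $K$ with at most $L$ layers and all $\lambda\ge0$,*
$$\|\hat f_{K,\lambda}-f^*\|_2^2\ge1-1/N.$$

The exponent in (a) does not depend on $r$. Fixing $r$ and letting $d\to\infty$ gives a polynomial gap of any desired order, with a target of fixed degree. Taking $d=q^{21L}$ and $r\to\infty$ gives $d=(\log N)^{O(L)}$ and $r=(\log N)^{3^{-L}-o(1)}$. In that regime,
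$$L+1\text{ layers need at most }N^{40L}\text{ samples},\qquad L\text{ layers need more than }N^{(\log N)^{4^{-L}}}.$$

**Role of pooling.** Extra layers cannot make up for a lack of intermediate pooling.

**Proposition 5 (no intermediate pooling).** *Take the standard parameters. The bound $|\mathbb E[f^*f]|\le N^{-r/5}\|f\|_K$ and Theorem 4(b) also hold for regular kernels of any fixed depth whose filters are Dirac masses at all layers but the last.*

**Limits of depth.** Proposition 2 also bounds how much depth can help.

**Proposition 6 (quasi-polynomial ceiling).** *Under the assumptions of Proposition 2, every $f\in\mathcal H_K$ is within $L^2$ distance $N^{-\log N}\|f\|_K$ of a polynomial of degree at most $2D^L$.*

For labels with $\mathbb Ey^2\le2$ and polynomial $n$, Lemma 12 below shows that $\|\hat f_{K,\lambda}\|_K$ is polynomial with high probability. So any target learned from polynomially many samples is close to one fixed space of dimension $N^{(\log N)^{O(L)}}$. This space is the RKHS of the shallow kernel $(1+\langle x,x'\rangle)^{2D^L}$. In this sense, the gap in Theorem 4 cannot be made more than quasi-polynomial.

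**Extensions.** The hierarchy also holds for smooth kernels with centered features, and the gap is then larger. Replace the ReLU kernel in $K^*$ by $\kappa(t)=\sinh t/\sinh1$. Let $N$ be an $L$-th power, and take $b_\ell=N^{1/L}$ and $k_\ell=20L+1$ for $\ell\le L$. Let $d=\lceil(\log N)^{20L}\rceil$, and let $r$ be the largest odd integer for which $d^{\,q}\le N$. Then part (a) is unchanged, and part (b) holds for
$$n\le N^{r/(20L)}=N^{\Theta(\log N/\log\log N)}$$
(Appendix A.7).

## 5 Discussion and Concluding Remarks

Convolutional kernels form a strict hierarchy in depth. An additional layer of non-linearity and pooling can provide a gain that no regular choice of patches, filters or patch kernels recovers at the previous depth.

The result is asymptotic, with a constructed target and exponents that we did not optimize, so it does not quantify the gains observed on images. It uses independent Gaussian pixels with at least polylogarithmically many channels. The regularity conditions exclude pure monomial patch kernels of degree two or more, and ReLU layers that follow heavily oversampled pooling. Removing these restrictions, and finding the exact power of $\log N$ in the largest possible gap, remain open.

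## A Proofs

We use three standard facts.

- **Gaussian concentration** (Boucheron et al., 2013). If $F$ is real and $\eta$-Lipschitz, then $\mathbb P(|F-\mathbb EF|>t)\le2e^{-t^2/2\eta^2}$. Hence $\|F-\mathbb EF\|_m\le C\eta\sqrt m$.
- **Hypercontractivity** (O'Donnell, 2014). A polynomial $p$ of degree $q$ satisfies $\|p\|_4\le3^{q/2}\|p\|_2$.
- **Bernstein's inequality** (Zygmund, 1959). A trigonometric polynomial $T$ of degree $\Delta$ satisfies $\|T'\|_{L^m}\le\Delta\|T\|_{L^m}$ on the circle, for $m\ge1$.

For Hilbert-valued $F$, we write $\operatorname{Var}F=\mathbb E|F-\mathbb EF|^2$.

### A.1 Estimates on the Feature Maps

As in Bietti & Mairal (2019a), the inequality $1-t^j\le j(1-t)$ on $[-1,1]$ gives
$$|\varphi_\ell(z)-\varphi_\ell(z')|^2=(|z|-|z'|)^2+2|z||z'|(1-\kappa_\ell(t))\le\max(1,\kappa_\ell'(1))\,|z-z'|^2.\tag{4}$$

Translating the output of $H_\ell$ amounts to translating its input. Keep only the degree-one component of $\varphi_2,\dots,\varphi_\ell$. This shows that for $\ell\ge1$, the map $z_\ell$ has an orthogonal component
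$$c_\ell M^{-1/2}\big(H_\ell\zeta^1,\dots,H_\ell\zeta^M\big),\qquad c_\ell\ge\gamma^{(\ell-1)/2},\tag{5}$$
where $\zeta^1,\dots,\zeta^M$ are translates of $\varphi_1(P_1x)$. Note also that $z_\ell$ is an orthogonal component of $\psi_\ell$.

**Lemma 7.** *Consider a regular kernel of fixed depth, and let $a$ be $z_\ell$ or $P_{\ell+1}z_\ell$.*

*(i) Each map $x\mapsto a(x)[u]$ is $C$-Lipschitz. In particular $|a(x)[u]|\le C|x|$.*

*(ii) For every real vector $\alpha$, $\operatorname{Var}\big(\sum_u\alpha_ua[u]\big)\ge cd\,|H_\ell^*\alpha|^2$.*

*(iii) We have $\sum_vh_\ell[v]\le\sqrt N$ and $|\psi_\ell(x)[u]|\le C\sqrt N|x|$.*

*Proof.* (i) Fix $x,x'$. We show by induction that $|a(x)[u]-a(x')[u]|\le\gamma^{-\ell/2}(H_\ell w)[u]$ for all $u$, for some vector $w\ge0$ with $|w|=|x-x'|$. This is clear for $z_0$.

Patch extraction replaces $(H_\ell w)[u]$ by the root mean square of the numbers $(H_\ell w^v)[u]$, where the $w^v$ are translates of $w$. Since $H_\ell$ has non-negative entries, Minkowski's inequality bounds this by $(H_\ell w')[u]$, where $w'$ is the entrywise root mean square of the $w^v$. We have $|w'|=|w|$. The kernel mapping costs a factor $\gamma^{-1/2}$ by (4), and pooling is handled by the triangle inequality. This completes the induction. Finally, $(H_\ell w)[u]\le|w|$ because the rows have unit norm.

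(ii) Keep the degree-one component of $\varphi_1$ as well. Then $a$ has an orthogonal component of the form (5), with translates of $x$ in place of the $\zeta^i$ and a constant at least $\gamma^{\ell/2}$. This also holds for $\ell=0$. For each translate $\tilde x$ of $x$, the sum $\sum_u\alpha_u(H_\ell\tilde x)[u]$ has variance $d|H_\ell^*\alpha|^2$.

(iii) The row sum of $H_\ell$ is $\prod_{j\le\ell}\sum_vh_j[v]$, and it lies in $[1,\sqrt N]$. This gives the first bound. The second follows by iterating $\max_u|\psi_\ell[u]|\le C\big(\sum_vh_\ell[v]\big)\max_u|\psi_{\ell-1}[u]|$. ∎

### A.2 Proof of Proposition 1 (approximation with $L+1$ layers)

It suffices to treat the conjugate kernel, since $z_{L+1}$ is a component of $\psi_{L+1}$. For $K^*$, the vectors $z_\ell[u]$ depend on disjoint blocks of $\sigma_\ell$ pixels, so they are i.i.d. in $u$. Let $\mu_\ell$ be their mean. For $\ell\ge1$,
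$$\operatorname{Var}z_\ell[u]\le d,\qquad c\,\sigma_\ell d\le|\mu_\ell|^2\le\sigma_\ell d.\tag{6}$$
The variance bound holds because normalized pooling of i.i.d. vectors preserves variance, and $\varphi$ is $1$-Lipschitz by (4). The upper bound on the mean follows from $\mathbb E|z_\ell[u]|^2\le b_\ell\,\mathbb E|z_{\ell-1}[u]|^2$. For the lower bound, (5) shows that $z_\ell[0]$ has a scalar component $c\,\sigma_\ell^{-1/2}\sum_{v<\sigma_\ell}|x[v]|$.

Changing the sign of one input channel acts on each feature space by an orthogonal map, and this map fixes $\mu_\ell$. So $|z_\ell[u]|$ and $\langle\mu_\ell,z_\ell[u]\rangle$ are even in each channel.

**Construction.** For each node $\nu$ of height $\ell$ we build a vector $\theta_\nu$, and put $\hat g_\nu[u]=\langle\theta_\nu,z_\ell[u]\rangle$. We maintain the property that $\hat g_\nu[u]$ is odd in each channel of $\nu$ and even in the others. Taking expectations then gives $\theta_\nu\perp\mu_\ell$. For a leaf, $\theta_i$ is the $i$-th basis vector.

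Let $\nu$ have height $\ell\ge1$ and $j=k_\ell$ children, with vectors $\theta_1,\dots,\theta_j$. We choose $\theta_\nu$ so that
$$\langle\theta_\nu,\varphi(z)\rangle=\omega_\ell(z)\prod_{i=1}^j\langle\theta_i,z\rangle,\qquad|\theta_\nu|^2\le\sigma_{\ell-1}^3\,d^{3j}\prod_{i=1}^j|\theta_i|^2.\tag{7}$$

If $\ell=1$, then $j$ is even. In the degree-$j$ component, take
$$\theta_\nu=\beta_j^{-1/2}d^{(j-1)/2}\,\theta_1\otimes\dots\otimes\theta_j,\qquad\omega_1(z)=(\sqrt d/|z|)^{j-1}.\tag{8}$$
Then (7) follows from (1).

If $\ell\ge2$, write $\sigma=\sigma_{\ell-1}\ge d^2$, $\mu=\mu_{\ell-1}$ and $\bar\mu=\mu/|\mu|$. Set $J=2\lceil\sigma/d\rceil\ge j$. Form a tensor of order $J$ by placing $\theta_1,\dots,\theta_j$, in this order, in $j$ of the slots, and $\bar\mu$ in all the others. The $\binom Jj$ tensors obtained in this way are mutually orthogonal, because $\theta_i\perp\bar\mu$. Let $\theta_\nu$ be their average multiplied by $\beta_J^{-1/2}|\mu|^{j-1}$. The identity in (7) holds with
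$$\omega_\ell(z)=\Big(\frac{|\mu|}{|z|}\Big)^{j-1}\Big(\frac{\langle\bar\mu,z\rangle}{|z|}\Big)^{J-j}.$$
The norm bound follows from (1) and (6):
$$\frac{|\theta_\nu|^2}{\prod_i|\theta_i|^2}=\frac{|\mu|^{2(j-1)}}{\beta_J\binom Jj}\le\pi J^3\Big(\frac{j|\mu|^2}J\Big)^j\le\sigma^3d^{3j}.$$

In both cases $\omega_\ell(z_{\ell-1}[u])$ is even in each channel, so the parity property is preserved.

Let $f=\hat g_{\rm root}[0]$. The numbers of children of all nodes sum to at most $2q$, and $\sigma_{\ell-1}^{q_\ell}=N$ for $2\le\ell\le L+1$. So every $|\theta_\nu|^2$, and hence $\|f\|_{K^*}^2$, is at most $d^{6q}N^{3L}=N^{3L+6}$.

**The multipliers are close to one.** Let $z=z_{\ell-1}[u]$ and $\varepsilon=Cq^2d^{-1/4}$. We claim that with probability at least $1-2e^{-c\sqrt d}$,
$$|\omega_\ell(z)^i-1|\le\varepsilon\qquad\text{for all }1\le i\le q.\tag{9}$$
For $\ell=1$, concentration gives $\big||z|-\sqrt d\big|\le d^{1/4}$ with this probability, and (9) follows. For $\ell\ge2$, Lemma 7(i) and (6) give $|z-\mu|\le2\sqrt d$ with this probability. Then $|\mu|/|z|=1+O(\sigma^{-1/2})$ and $\langle\bar\mu,z\rangle/|z|=1-O(1/\sigma)$. Hence $\omega_\ell(z)=1+O(q/d)$, which gives (9).

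**Propagation of the error.** Let $\Delta_\ell$ be the maximum, over all sets $V$ of nodes of height $\ell$, of
$$\Big\|\prod_{\nu\in V}\hat g_\nu[0]-\prod_{\nu\in V}g_\nu[0]\Big\|_2.$$
The second product always has norm one, and $\Delta_0=0$.

Suppose $\Delta_{\ell-1}\le1$. For $\nu$ of height $\ell$ and $0\le t<b_\ell$, put
$$X_\nu(t)=\langle\theta_\nu,\varphi(z_{\ell-1}[t])\rangle,\qquad Y_\nu(t)=\prod_{\nu'\text{ child of }\nu}g_{\nu'}[t].$$
By (7), $\prod_{\nu\in V}X_\nu(t)=\omega_\ell^{|V|}\,\Pi$, where $\Pi$ is the product of $\hat g_{\nu'}[t]$ over all children of nodes in $V$. On the event (9), the difference $(\omega_\ell^{|V|}-1)\Pi$ has $L^2$ norm at most $2\varepsilon$. Off this event, we use that both $\prod_VX_\nu(t)$ and $\Pi$ are bounded by $(N^C(1+|x|))^q$, whose $L^4$ norm is at most $e^{C\log^2N}$. By Hölder's inequality this part contributes at most $\varepsilon$. Therefore
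$$\Big\|\prod_{V}X_\nu(t)-\prod_{V}Y_\nu(t)\Big\|_2\le\Delta_{\ell-1}+3\varepsilon.\tag{10}$$

Now expand the pooling sums:
$$\prod_V\hat g_\nu[0]-\prod_Vg_\nu[0]=b_\ell^{-|V|/2}\sum_{\mathbf t}Z_{\mathbf t},\qquad Z_{\mathbf t}=\prod_VX_\nu(t_\nu)-\prod_VY_\nu(t_\nu),$$
where $\mathbf t=(t_\nu)_{\nu\in V}$. Suppose $t_\nu\ne t'_\nu$. Flipping one channel of $\nu$ inside block $t_\nu$ negates $Z_{\mathbf t}$ and fixes $Z_{\mathbf t'}$. So the $Z_{\mathbf t}$ are orthogonal.

Group the factors of $Z_{\mathbf t}$ by block. Independence of the blocks and (10) give $\|Z_{\mathbf t}\|_2\le(1+\Delta_{\ell-1}+3\varepsilon)^q-1$. By orthogonality, the same bound holds for $\Delta_\ell$. By induction,
$$\|f-f^*\|_2\le\Delta_{L+1}\le Cq^{L+3}d^{-1/4}\le C/\log N.\qquad∎$$

### A.3 Proof of Proposition 2 (structure of the RKHS)

For $0\le\ell\le L$, set $m_\ell=D^{2L-\ell}$ and $\delta_\ell=W^\ell2^{-D}$. Define the absolutely convex set
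$$\mathcal R_\ell=\mathcal C_\ell+\{F:\|F\|_{m_\ell}\le\delta_\ell\}.$$
The first lemma says that an analytic function of concentrated inputs costs one round of multiplication.

**Lemma 8.** *Let $1\le\ell\le L$, and let $p_1,\dots,p_4\in W\mathcal R_{\ell-1}$ satisfy $\|p_i\|_{m_{\ell-1}}\le1/8$. Put $p_*=\max_i|p_i|$. Let $G$ be holomorphic and bounded by $B$ on the polydisc of radius $4$ in $\mathbb C^4$, and real at real points. Suppose that $|F|\le B\max(1,p_*)$ everywhere, and that $F=G(p)$ wherever $p_*\le1$. Then $F\in CB\,\mathcal R_\ell$.*

*Proof.* By Cauchy's estimates, the Taylor coefficients of $G$ satisfy $|c_\alpha|\le B4^{-|\alpha|}$. So $\sum_\alpha(1+|\alpha|)|c_\alpha|\le CB$. Let $G_D$ be the Taylor polynomial of degree $D$. Considering $p_*\le1$ and $p_*>1$ separately gives $|F-G_D(p)|\le CBp_*^D$ everywhere. Since $m_{\ell-1}=Dm_\ell$,
$$\|F-G_D(p)\|_{m_\ell}\le CB\|p_*\|_{m_{\ell-1}}^D\le CB2^{-D}.$$

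Choose $\tilde p_i\in W\mathcal C_{\ell-1}$ with $\|p_i-\tilde p_i\|_{m_{\ell-1}}\le W\delta_{\ell-1}=\delta_\ell\le1/2$. Then $\|\tilde p_i\|_{m_{\ell-1}}\le1$, so $\tilde p_i\in\mathcal U_{\ell-1}$ and $G_D(\tilde p)\in CB\,\mathcal C_\ell$. Telescoping each monomial and applying Hölder's inequality gives
$$\|G_D(p)-G_D(\tilde p)\|_{m_\ell}\le\sum_\alpha|\alpha||c_\alpha|\,\delta_\ell\le CB\delta_\ell.\qquad∎$$

Pooled ReLU features can have cosine very close to $1$, where $\kappa$ is singular. We avoid the singularity by measuring the fluctuations of a Gram matrix relative to its mean.

Let $a,a'$ be Hilbert-valued functions of $x$. Let $\Sigma(x)$ be their $2\times2$ Gram matrix, $t(x)$ their cosine, and $\bar\Sigma=\mathbb E\Sigma$. Call the pair *spread* if the eigenvalues of $\bar\Sigma$ lie in $[N^{-2},CN^2]$ and
$$\operatorname{Lip}(\xi_1a+\xi_2a')^2\le\frac Cd\,\xi^\top\bar\Sigma\xi\qquad\text{for all }\xi\in\mathbb R^2.$$

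**Lemma 9.** *Let $(a,a')$ be spread, with the entries of $\Sigma$ in $N^5\mathcal R_{\ell-1}$. Let $\chi$ be a power series with non-negative coefficients and $\chi(1)\le1/\gamma$. Let $T\in N^5\mathcal R_{\ell-1}$ satisfy $\|T\|_{m_0}\le CN^3$. Then $|a||a'|\chi(t)$ and $T\chi(t)$ belong to $CN^3\mathcal R_\ell$.*

*Proof.* Let $Q=\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}-I$. Its entries lie in $CN^7\mathcal R_{\ell-1}$. For a unit vector $\xi$ we have $\xi^\top Q\xi=|U|^2-1$, where $U$ is a linear combination of $a$ and $a'$ with $\mathbb E|U|^2=1$ and Lipschitz constant at most $C/\sqrt d$. Concentration of $|U|$ and polarization give
$$\|Q_{ij}\|_{m_0}\le C\sqrt{m_0/d}=o(1).$$
So the functions $(p_1,p_2,p_3)=80\,(Q_{11},Q_{12},Q_{22})$ and $p_4=T/(C'N^3)$ satisfy the assumptions of Lemma 8, for a large constant $C'$.

It remains to check analyticity. Let $v_1,v_2$ be the normalized columns of $\bar\Sigma^{1/2}$, and let $\vartheta\in(0,\pi)$ be the angle between them. Put $e_i=v_i^\top Qv_i$. Then
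$$|a||a'|=(\bar\Sigma_{11}\bar\Sigma_{22})^{1/2}\sqrt{1+e_1}\sqrt{1+e_2},\qquad t=\frac{v_1^\top(I+Q)v_2}{\sqrt{1+e_1}\sqrt{1+e_2}},$$
and
$$1-t^2=R\sin^2\vartheta,\qquad R=\frac{\det(I+Q)}{(1+e_1)(1+e_2)}.$$

Now let $Q$ be complex symmetric with entries of modulus less than $1/20$. The $e_i$ and the eigenvalues of $Q$ have modulus less than $1/10$. So the formulas above are holomorphic in $Q$, and $|R-1|\le(1.1/0.9)^2-1<1/2$. Consequently
$$|t|^2\le1-\sin^2\vartheta+\tfrac12\sin^2\vartheta<1,$$
however small $\vartheta$ is. Thus $\chi(t)$ is holomorphic and bounded by $1/\gamma$.

Both functions in the statement are therefore holomorphic in $p$ and bounded by $CN^3$ on the polydisc. For every real $x$, they are bounded by $CN^3\max(1,p_*)$. Lemma 8 applies with $B=CN^3$. ∎

**Typical signals.** Call $x'$ *typical* if $|x'|\le2N$ and $|P_\ell z_{\ell-1}(x')[v]|\ge1$ for all $\ell$ and $v$. By Lemma 7, these last norms are $C$-Lipschitz and have second moment at least $cd$. By concentration, $x'$ is typical except with probability $CNe^{-cd}$.

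Fix a typical $x'$. We claim that for all $\ell,u,v$, the three functions of $x$
$$\langle z_\ell(x)[u],z_\ell(x)[v]\rangle,\qquad\langle z_\ell(x)[u],z_\ell(x')[v]\rangle,\qquad\langle\psi_\ell(x)[u],\psi_\ell(x')[v]\rangle\tag{11}$$
belong to $N^5\mathcal R_\ell$. For $\ell=0$ they lie in $\mathcal C_0$.

Assume the claim for $\ell-1$. It then holds for the inner products between patches, which are averages of those in (11). Let $a=P_\ell z_{\ell-1}(x)[u]$. We show that all inner products after the kernel mapping lie in $CN^3\mathcal R_\ell$.

*Different signals.* Let $a'=P_\ell z_{\ell-1}(x')[v]$, which does not depend on $x$. By Lemma 7, $\operatorname{tr}\bar\Sigma\le CN^2$ and $\det\bar\Sigma\ge|a'|^2\operatorname{Var}a\ge cd$. So the smallest eigenvalue is at least $N^{-2}$. Moreover $\xi^\top\bar\Sigma\xi\ge\xi_1^2\operatorname{Var}a\ge cd\,\xi_1^2$, while $\xi_1a+\xi_2a'$ is $C|\xi_1|$-Lipschitz. So the pair is spread. Apply Lemma 9 with $\chi=\kappa_\ell$. For the tangent kernel, apply it also with $\chi=\kappa_\ell'$ and
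$$T=\langle P_\ell\psi_{\ell-1}(x)[u],P_\ell\psi_{\ell-1}(x')[v]\rangle.$$
Lemma 7(iii) gives $\|T\|_{m_0}\le CN^3$.

*Same signal, different positions.* Let $a'=P_\ell z_{\ell-1}(x)[v]$ with $v\ne u$. Under the second alternative of (R2), Lemma 7(ii) gives $\bar\Sigma\succeq cd\,I$. By Lemma 7(i) the pair is then spread, and we take $\chi=\kappa_\ell$.

Under the first alternative, use the pair $(a\otimes w,a'\otimes w')$, where $w,w'$ are unit vectors with $\langle w,w'\rangle=1/2$. This halves the off-diagonal entry of $\Sigma$. The new mean Gram matrix dominates half of its diagonal, hence dominates $cd\,I$, so the new pair is spread. We take $\chi(t)=\kappa_\ell(2t)$.

*Same signal, same position.* Here $|\varphi_\ell(a)|^2=|a|^2$. Apply Lemma 8 with $p_4=|a|^2/(C'N^3)$, the other $p_i$ zero, and a linear $G$.

Pooling forms linear combinations of these inner products, with total weight $(\sum_vh_\ell[v])^2\le N$. The functions (11) thus lie in $CN^4\mathcal R_\ell\subset N^5\mathcal R_\ell$, which proves the claim.

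**Conclusion.** Sum over the output positions. For typical $x'$, the section $K(\cdot,x')$ is then within $L^2$ distance $N^6\delta_L$ of $N^6\mathcal C_L$. For independent $x,x'$, define
$$\mathcal A_K(e)=\mathbb E[e(x)e(x')K(x,x')]=\big\|\mathbb E[e(x)K(x,\cdot)]\big\|_K^2.$$
The reproducing property gives
$$(\mathbb E[ef])^2\le\mathcal A_K(e)\,\|f\|_K^2.\tag{12}$$
Typical $x'$ contribute at most $N^6\big(\sup_{F\in\mathcal C_L}|\mathbb E[eF]|+\delta_L\big)$ to $\mathcal A_K(e)$. By Lemma 7, $K(x,x')$ has $L^4$ norm at most $CN^4$. So by Hölder's inequality, the other $x'$ contribute at most $CN^4(Ne^{-cd})^{1/4}$. The two error terms sum to less than $N^{-2\log N}$. ∎

### A.4 Proof of Proposition 3 (inapproximability with $L$ layers)

Let $\mathcal N$ be the set of nodes of heights $1,\dots,L$. Write $b_\nu=b_\ell$ for a node of height $\ell$. Let $\nu_\ell(i)$ be the ancestor of leaf $i$ at height $\ell$. Expanding the definition of the target gives
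$$f^*(x)=\prod_{\nu\in\mathcal N}b_\nu^{-1/2}\sum_{\mathbf t}\prod_{i=1}^qx_i[u_i(\mathbf t)],\qquad u_i(\mathbf t)=\sum_{\ell=1}^Lt_{\nu_\ell(i)}\,\sigma_{\ell-1},\tag{13}$$
where $\mathbf t=(t_\nu)_{\nu\in\mathcal N}$ and $0\le t_\nu<b_\nu$.

Let $T^*$ be the coefficient tensor of (13), indexed by $(u_1,\dots,u_q)\in\Omega_0^q$. For $I\subset[q]$, let $\partial_IF$ be the tensor with entries $\big(\prod_{i\in I}\partial/\partial x_i[u_i]\big)F$, and let $\partial_\emptyset F=F$. Gaussian integration by parts gives, for any polynomial $F$,
$$\mathbb E[f^*F]=\mathbb E\langle T^*,\partial_{[q]}F\rangle.\tag{14}$$

Say that a partition of the leaves *cuts* a node if the node meets at least two parts. The next lemma is a form of the inequality of Finner (1992).

**Lemma 10.** *For any partition $\pi$ of $[q]$ and any tensors $G_I$ indexed by $\Omega_0^I$,*
$$\Big|\Big\langle T^*,\bigotimes_{I\in\pi}G_I\Big\rangle\Big|\le\prod_{\nu\in\mathcal N\text{ cut by }\pi}b_\nu^{-1/2}\ \prod_{I\in\pi}|G_I|.$$

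*Proof.* The positions $(u_i(\mathbf t))_{i\in I}$ are an injective function of the variables $t_\nu$ with $\nu\cap I\ne\emptyset$. So $G_I$ defines a function of these variables with $\ell^2$ norm at most $|G_I|$.

Take absolute values and sum out the variables one at a time. At each step, replace every factor containing the variable by its $\ell^2$ norm in that variable. If $\nu$ is not cut, then $t_\nu$ occurs in one factor, and Cauchy–Schwarz costs $b_\nu^{1/2}$. If $\nu$ is cut, then $t_\nu$ occurs in $j\ge2$ factors. There is then no cost, since $\sum_t\prod_{i\le j}|w_i(t)|\le\prod_{i\le j}|w_i|$. Multiplying by the normalization in (13) finishes the proof. ∎

The next lemma uses the Maurey–Pisier rotation argument, as in Eskenazis & Ivanisvili (2020).

**Lemma 11.** *If $p$ is a polynomial of degree at most $\Delta$ and $m\ge2$, then $\big\||\partial_Ip|\big\|_m\le\Delta^{|I|}\|p\|_m$.*

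*Proof.* Let $w$ be an independent copy of $x$. Apply Bernstein's inequality to $\theta\mapsto p(x\cos\theta+w\sin\theta)$, raise it to the power $m$, and take expectations. Rotation invariance gives $\|\langle\nabla p(x),w\rangle\|_m\le\Delta\|p\|_m$.

For fixed $w$, the function on the left is again a polynomial in $x$ of degree at most $\Delta$. Iterating with independent $w_1,\dots,w_j$ gives $\|\nabla^jp(x)[w_1,\dots,w_j]\|_m\le\Delta^j\|p\|_m$. Given $x$, this variable has second moment $|\nabla^jp(x)|^2$, which is at least $|\partial_Ip(x)|^2$ when $j=|I|$. Jensen's inequality concludes. ∎

**Expanding the derivative.** Let $F\in\mathcal C_L$. We expand $\partial_{[q]}F$ into *terms* $\bigotimes_j\partial_{I_j}p_j$. Here the sets $I_j$ are disjoint, possibly empty, and cover $[q]$. Each $p_j$ lies in one of $\mathcal U_0,\dots,\mathcal U_{L-1}$.

In the first round, write $F$ as an absolutely convex combination of products of $D$ elements of $\mathcal U_{L-1}$, and apply the Leibniz rule. Declare the $r$ nodes of height $L$ to be *candidates*.

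Then process each term for $\ell=L,L-1,\dots,1$. At stage $\ell$, the candidates have height $\ell$. They are covered by the sets $I_j$ created in the preceding round, whose factors $p_j$ lie in $\mathcal U_{\ell-1}$. Each candidate is either cut or contained in one of these sets. In the second case call it a *survivor*, and let $v_\ell$ be the number of survivors.

- If $\ell\ge2$, expand every factor whose set contains a survivor, using $\mathcal U_{\ell-1}\subset W\mathcal C_{\ell-1}$ and the Leibniz rule. There are at most $v_\ell$ such factors. The $k_\ell v_\ell$ children of the survivors become the new candidates.
- If $\ell=1$ and there is a survivor, the term vanishes. Indeed, $\partial_Ip=0$ for $p\in\mathcal C_0$ and $|I|\ge2$. So we may assume $v_1=0$.

There are $L$ rounds of expansion. In each round, the Leibniz rule distributes the derivatives in at most $D^q$ ways, and each expanded factor contributes a weight $W$. Writing $v=v_2+\dots+v_L$, we obtain
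$$\partial_{[q]}F=\sum_\tau c_\tau W^{v(\tau)}\,\tau,\qquad\sum_\tau|c_\tau|\le D^{Lq},\tag{15}$$
where each term $\tau$ has at most $D^L$ factors.

**Bounding a term.** The partitions are only refined, so cut candidates stay cut. There are $r-v_L$ of them at height $L$, and $k_{\ell+1}v_{\ell+1}-v_\ell$ at height $\ell<L$. By (2), the first product in Lemma 10 is at most
$$b_L^{-r/2}\prod_{\ell=2}^L\big(b_\ell^{1/2}\,b_{\ell-1}^{-k_\ell/2}\big)^{v_\ell}\le b_L^{-r/2}\,W^{-v}.$$
Each $p_j$ has degree at most $D^L$ and satisfies $\|p_j\|_{D^L}\le1$. Hölder's inequality and Lemma 11 then give $\mathbb E\prod_j|\partial_{I_j}p_j|\le D^{Lq}$.

Combining these bounds with (14) and (15), the powers of $W$ cancel:
$$|\mathbb E[f^*F]|\le D^{2Lq}\,b_L^{-r/2}\le d^{\,q}\,b_L^{-r/2}\le N\,b_L^{-r/2}.$$
Since $b_L^{-r/2}\ge N^{-\log N}$, Proposition 2 yields $(\mathbb E[f^*f])^2\le N^8b_L^{-r/2}\|f\|_K^2$. With the standard parameters, $N^4b_L^{-r/4}\le N^{(17-r)/4}\le N^{-r/5}$. ∎

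### A.5 Proof of Theorem 4 (depth hierarchy)

**Part (a).** Write $K=K^*$ and $K_x=K(x,\cdot)$. Let $f_\lambda$ minimize $\|f-f^*\|_2^2+\lambda\|f\|_K^2$. Comparing with $0$ and with the function of Proposition 1 gives
$$\|f_\lambda\|_K^2\le1/\lambda,\qquad\|f_\lambda-f^*\|_2^2\le C/\log^2N.$$

Let $\hat\Gamma=\frac1n\sum_iK_{x^{(i)}}\otimes K_{x^{(i)}}$. The normal equations give
$$(\hat\Gamma+\lambda)(\hat f_{K,\lambda}-f_\lambda)=\frac1n\sum_i\big(y_i-f_\lambda(x^{(i)})\big)K_{x^{(i)}}-\lambda f_\lambda.$$
The right side has mean zero, by optimality of $f_\lambda$. Using $\|(\hat\Gamma+\lambda)^{-1}\|\le1/\lambda$ and $\|f\|_2^2\le\|f\|_K^2\,\mathbb EK(x,x)$, we get
$$\mathbb E\|\hat f_{K,\lambda}-f_\lambda\|_2^2\le\frac{\mathbb EK(x,x)}{\lambda^2n}\ \mathbb E\big[(y-f_\lambda(x))^2K(x,x)\big].$$

There is a single output position, so Lemma 7 gives $\|K(x,x)\|_2\le CN^3$. By hypercontractivity, $\mathbb E[y^2K(x,x)]\le C3^qN^3\le CN^4$. Also $f_\lambda(x)^2\le K(x,x)/\lambda$. The last display is therefore at most
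$$\frac{CN^9}{\lambda^3n}=\frac{CN^{9L+30}}n\le\frac CN.$$
This proves (a).

**Part (b).** We first bound the norm of the estimator uniformly in $K$ and $\lambda$.

**Lemma 12.** *Let $(\log N)^7\le d\le N$, $n\le N^{\log N}$ and $\mathbb Ey^2\le2$. With probability at least $1-3/N$, all regular kernels of a given bounded depth and all $\lambda\ge0$ satisfy $\|\hat f_{K,\lambda}\|_K\le C(nN)^3$.*

*Proof.* Consider the event that

- $\sum_iy_i^2\le nN$;
- each of the $nN$ pixels in the sample has squared norm at least $d/2$;
- any two distinct pixels have inner product at most $d^{3/4}/2$ in absolute value.

By Markov's inequality and Gaussian tail bounds, it fails with probability at most $2/N+C(nN)^2e^{-c\sqrt d}\le3/N$. It does not depend on the kernel.

On this event, for any patch shape, the $nN$ patches $P_1x^{(i)}[u]$ have squared norm at least $d/2$. Their pairwise cosines are at most $d^{-1/4}$ in absolute value. Let $J=\lceil4\log(2nN)/\log d\rceil$. For $j\ge J$, the matrix of $j$-th powers of these cosines dominates $I/2$, by diagonal dominance. The matrices for $j<J$ are positive semidefinite. By (R3), and since $J/\gamma\le d$, the Gram matrix of the vectors $\varphi_1(P_1x^{(i)}[u])$ has smallest eigenvalue at least
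$$\frac d4\Big(\frac\gamma J\Big)^J\ge d^{-J}\ge(2nN)^{-5}.$$

Now use the component (5) at one output position. Each of its $M$ entries combines the vectors $\varphi_1(P_1x[u])$ with coefficients of unit Euclidean norm. So the kernel matrix $\mathbf K$ of the sample satisfies $\mathbf K\succeq c(nN)^{-5}I$. With $\mathbf y=(y_i)$,
$$\|\hat f_{K,\lambda}\|_K^2=\mathbf y^\top\mathbf K(\mathbf K+n\lambda)^{-2}\mathbf y\le\mathbf y^\top\mathbf K^{-1}\mathbf y\le C(nN)^6.\qquad∎$$

Let $n\le N^{r/20}$. On the event of Lemma 12, Proposition 3 and $r\ge100$ give
$$|\mathbb E_x[f^*\hat f_{K,\lambda}]|\le CN^{3+3r/20-r/5}\le CN^{-2}.$$
Hence $\|\hat f_{K,\lambda}-f^*\|_2^2\ge1-2\,\mathbb E_x[f^*\hat f_{K,\lambda}]\ge1-1/N$. ∎

### A.6 Proofs of Propositions 5 and 6 (role of pooling and limits of depth)

*Proposition 5.* Here the constants may also depend on the depth of $K$. Let $K_0$ be the kernel obtained by removing the last pooling operator. That operator has norm at most $\sum_vh[v]\le\sqrt N$, so $\mathcal A_K(f^*)\le N\mathcal A_{K_0}(f^*)$.

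By induction on the layers, $K_0(x,x')$ depends only on the numbers $|x[u]|$, $|x'[u]|$ and $\langle x[u],x'[u]\rangle$, and $\mathbb EK_0(x,x)\le CNd$. In particular, $K_0$ is unchanged when one scalar coordinate is negated in both arguments. So $\mathbb E[p(x)p'(x')K_0(x,x')]=0$ for distinct multilinear monomials $p,p'$.

By (13), $f^*$ is a normalized sum of at least $b_L^{\,r}\ge N^{r-1}$ distinct multilinear monomials. Bessel's inequality gives $\sum_p\mathcal A_{K_0}(p)\le\mathbb EK_0(x,x)$. Hence $\mathcal A_K(f^*)\le CN^{4-r}$. The first claim follows from (12), and the second from Lemma 12 as above. ∎

*Proposition 6.* Let $f^\perp$ be the component of $f$ orthogonal to all polynomials of degree at most $2D^L$. If $f^\perp\ne0$, apply Proposition 2 to $e=f^\perp/\|f^\perp\|_2$. The supremum over $\mathcal C_L$ vanishes, so $\|f^\perp\|_2=\mathbb E[ef]\le N^{-\log N}\|f\|_K$. ∎

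### A.7 The Extension to $\kappa(t)=\sinh t/\sinh1$

The parameters given in Section 4 satisfy (2), and the kernel is regular. Since $\kappa$ is odd, every $z_\ell[u]$ is an odd function of $x$. It therefore has mean zero and second moment exactly $d$.

All the $k_\ell$ are odd, and $\beta_j^{-1}\le2\,j!\le d^{\,j}$ for odd $j\le q$. So we can use the construction (8) at every layer. It gives (7) without the factor $\sigma_{\ell-1}^3$, and hence $\|f\|_{K^*}^2\le N^6$. Lemma 7(i) gives (9) by the argument used for $\ell=1$. The rest of Appendix A.2 and the proof of Theorem 4(a) are unchanged.

For $n\le N^{r/(20L)}$, Proposition 3 and Lemma 12 give $|\mathbb E_x[f^*\hat f_{K,\lambda}]|\le CN^{7-r/(10L)}$. Since $r\to\infty$ with $N$, this proves part (b). ∎
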